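\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tf}{\tilde f}
\newcommand{\tZ}{\tilde Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fit}{\operatorname{Fit}}
\allowdisplaybreaks

\title{Optimal nonparametric estimation of FBSDEs with random terminal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}. This paper determines the minimax rates for estimating the generator and the term $Z^2$ of a scalar FBSDE with random terminal time from one trajectory observed at high frequency. The rates depend on the Hölder orders of the volatility, the drift and the generator. They can be polynomially faster than those of kernel regression on the increments of $Y$, and the rate on an interval can be polynomially faster than the rate at a point. Our point-wise estimators are asymptotically normal without recurrence or any condition on the local time, and the sampling condition $\Delta=o(h^{16})$ of Ji, Yu and Zhu is relaxed to $\Delta\log^2n\le h^2$. Empirical likelihood (EL) confidence intervals are justified in the same generality.

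\section{Introduction}

Backward stochastic differential equations in their nonlinear form go back to Pardoux and Peng \cite{PP}. When such an equation is driven by a forward diffusion and runs up to an exit time or to infinity, its solution is described by an elliptic PDE \cite{Peng,Pardoux}. The statistical theory of the forward diffusion alone is well developed: see \cite{AP,BP,FZ,Flo,Jacod} for kernel estimators and \cite{Hof1,Hof2} for minimax rates. We study the corresponding optimality question for the forward-backward system.

The equation of interest is the scalar FBSDE
\begin{equation}\label{fbsde}
\begin{cases}
X_t=x_0+\int_0^tb(X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s,\\[2pt]
Y_t=g(X_\tau)+\int_{t\wedge\tau}^\tau f(X_s,Y_s,Z_s)\,ds-\int_{t\wedge\tau}^\tau Z_s\,dW_s,
\end{cases}
\end{equation}
together with its infinite horizon version. Here $Y_t=u(X_t)$, $Z_t=\tZ(X_t)$ and $-f(X_t,Y_t,Z_t)=\tf(X_t)$ for deterministic functions $u,\tZ,\tf$. All coefficients are unknown. We observe $(X,Y)$ at the times $0,\Delta,\dots,n\Delta=T$ and wish to estimate $\tf$ and $\tZ^2$.

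Su and Lin \cite{SL} and Chen and Lin \cite{CL} treated FBSDEs with a fixed terminal time. Ogihara and Stadje \cite{OS} estimated a parametric generator of an ergodic BSDE. The work closest to ours is that of Ji, Yu and Zhu \cite{JYZ}, who posed the problem above. They regress the increments of $Y$ and their squares on $X$ with bandwidth $h$. Under recurrence, conditions on the local time $\ell$ and on the growth of the coefficients along the path, and $\Delta=o(h^{16})$, they split the error into an asymptotically normal term and a remainder $o_p(h)+O_p(h^{1/2}\ell^{-1/2})$. We know of no earlier lower bound for this problem.

Such a regression is limited by the smoothness of $\tf$ and $\tZ^2$ as functions of $x$. The model contains more information: the data reveal $u$ without noise, and the PDE ties $u$ to the coefficients. Let $\sigma,b,f$ have Hölder orders $\alpha,\beta,\gamma\ge1$. We prove that, at high frequency, the minimax rate is $N^{-s/(2s+1)}$ with $N$ and $s$ as follows.
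\begin{center}
\begin{tabular}{ccccc}
\hline
target & $N$ & Hölder order of the target & $s$ at a point & $s$ in $L^2$ on an interval\\ \hline
$\tf$ & $\ell$ & $q=\min(\alpha,\beta+1,\gamma)$ & $\beta\vee q$ & $\beta\vee\gamma$\\
$\tZ^2$ & $\ell/\Delta$ & $\min(\alpha,\beta+1,\gamma+1)$ & $\alpha$ & $\alpha\vee(\beta\wedge\gamma)$\\ \hline
\end{tabular}
\end{center}
The last entry requires a nondegeneracy condition, without which it equals $\alpha$. Under the smoothness used in \cite{JYZ}, the rate for the generator improves from $o(\ell^{-1/3})$ to $\ell^{-2/5}$. The last column shows that a target which is only Lipschitz may be estimable at a nearly parametric rate. The lower bounds show that this gain is not available uniformly at a given point.

We also obtain limit laws for the point-wise estimators, including in the case of a finite exit time, and deduce EL confidence intervals. EL is due to Owen \cite{Owen}. It was used for diffusions by Xu \cite{Xu} and for the present model in \cite{JYZ}. Two further ideas are borrowed. Regression on covariates that lie on a curve has a one-dimensional rate \cite{BL,KLR}, and a volatility estimate computed from earlier increments can be inserted in the generator without destroying the martingale structure \cite{OS}. Like the theorems of \cite{JYZ}, our results are one-dimensional. The Hölder orders are taken as known.

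Section 2 describes the model. Section 3 contains the estimators and the upper and lower bounds, and Section 4 the confidence intervals. All proofs are in Section 5. Section 6 gives three examples.

\section{Model setup and preliminaries}

For $s\ge1$ put $j=\lceil s\rceil-1$. For a function $v$ on a convex set containing the origin, $\|v\|_s$ is the sum of $|v(0)|$, the sup norms of the derivatives of orders $1,\dots,j$, and the $(s-j)$-Hölder constants of the derivatives of order $j$. Thus $s=1$ means Lipschitz. After an affine change of the state variable, the point of interest is $0$, the interval of interest is $J=[-1,1]$, and smoothness is imposed on $I=[-2,2]$.

\subsection{BSDEs with infinite horizon or finite random terminal time}

Let $(\mathcal F_t)$ be the completed filtration of $W$. Let $b,\sigma$ be globally Lipschitz, and write $a=\sigma^2$. Let $G\supset I$ be an open interval containing $x_0$ on which $\sigma>0$, and let $\tau\le\infty$ be the exit time of $X$ from $G$. The infinite horizon is the case $\tau=\infty$ a.s. As in \cite{JYZ}, we suppose that $Y_t=u(X_t)$ for $t<\tau$, where $u\in C^2(G)$ solves
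\begin{equation}\label{pde}
\tfrac12au''+bu'+f(\cdot,u,\sigma u')=0 .
\end{equation}
See \cite{Pardoux} for conditions under which this is the unique solution of the BSDE. We have
\[
\tZ=\sigma u',\qquad \tf=-f(\cdot,u,\tZ)=bu'+\tfrac12au'',\qquad dY_t=\tf(X_t)\,dt+\tZ(X_t)\,dW_t\quad(t<\tau).
\]
Fix $\alpha,\beta,\gamma\ge1$ and $L\geq1$, and put
\[
q=\min(\alpha,\beta+1,\gamma),\qquad p=\beta\vee q .
\]

\begin{assumption}\label{Aclass}
On $I$ we have $\sigma\ge1/L$, $\|\sigma\|_\alpha\le L$, $\|b\|_\beta\le L$ and $|u|,|u'|,|\tZ|\le L$. On $I\times[-2L,2L]^2$ we have $\|f\|_\gamma\le L$.
\end{assumption}

The models satisfying this assumption form the class $\Theta$. The subclass $\Theta^*$ consists of those for which $f$ is differentiable in $z$ and
\begin{equation}\label{nondeg}
|\sigma u''+u'\,\partial_zf(\cdot,u,\tZ)|\ge1/L\quad\text{on }J .
\end{equation}
The expression in \eqref{nondeg} is the derivative of the left side of \eqref{pde} with respect to the value of $\sigma$.

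\subsection{Observations and local time}

From now on $X$ and $Y$ are stopped at $\tau$. We observe $(X_i,Y_i)=(X_{t_i},Y_{t_i})$ at $t_i=i\Delta$, $0\le i\le n$. Sums over $i$ run over $0\le i<n$.

\begin{assumption}\label{Asample}
As $n\to\infty$, $T=n\Delta$ stays bounded away from $0$ and $\delta:=\sqrt\Delta\,\log n\to0$.
\end{assumption}

Both assumptions are in force throughout. Let $\ell(t,y)$, $y\in G$, be the continuous occupation density of $X$ on $[0,t]$, and write $\ell_t=\ell(t,0)$ and $\ell=\ell_T$. For a deterministic sequence $\Lambda=\Lambda_n$ bounded away from $0$ and a constant $A>1$, define
\[
\Omega_0=\{\Lambda\le\ell\le A\Lambda\},\qquad \Omega_J=\Big\{\inf_{y\in J}\ell(T,y)\ge\Lambda\Big\}.
\]
We say that $\zeta_n=O_p(r_n)$ \emph{on $\Omega_0$, uniformly over $\Theta$}, if
\[
\lim_{M\to\infty}\limsup_n\sup_{\theta\in\Theta}P_\theta(|\zeta_n|>Mr_n,\ \Omega_0)=0,
\]
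and similarly for $o_p$, $\Omega_J$ and $\Theta^*$. An estimator is set to $0$ when its definition breaks down. The symbol $\mathbb N$ denotes a standard normal variable.

\section{Nonparametric estimation of the coefficients}

Fix an integer $k\ge\max(\alpha,\beta,\gamma)-1$ and let $\mathbf e(y)=(1,y,\dots,y^k)^\top$.

\begin{assumption}\label{Akernel}
The kernel $K$ is Lipschitz, is supported in $[-1,1]$ and has integral $1$. The matrix $\Gamma=\int K\mathbf e\mathbf e^\top$ is invertible. The bandwidth satisfies $\delta\le h\to0$.
\end{assumption}

Put $K^*=\mathbf e(0)^\top\Gamma^{-1}\mathbf eK$ and $R_K=\int(K^*)^2$. The local polynomial weights are
\[
w_i=\mathbf e(0)^\top\Gamma_n^{-1}(K\mathbf e)(X_i/h),\qquad \Gamma_n=\sum_i(K\mathbf e\mathbf e^\top)(X_i/h).
\]
We use the three responses
\[
V_i^b=\frac{X_{i+1}-X_i}{\Delta},\qquad V_i^{\tf}=\frac{Y_{i+1}-Y_i}{\Delta},\qquad V_i^a=\frac{(X_{i+1}-X_i)^2}{\Delta}.
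\]
Let $\hat a_\delta$ be $\sum_iw_iV_i^a$ computed with bandwidth $\delta$. Let $\hat u',\hat u''$ be the derivatives at $0$ of the quadratic through the three points $(X_i,Y_i)$ with the smallest $|X_i|$.

\subsection{Point-wise estimation of the generator $\tf$}

Define
\[
\hat f=\sum_iw_iU_{f,i},\qquad
U_{f,i}=\begin{cases}\hat u'V_i^b+\frac12\hat u''\hat a_\delta,&\beta\ge q,\\ V_i^{\tf},&\beta<q.\end{cases}
\]

\begin{theorem}\label{Tf}
Let Assumption \ref{Akernel} hold.

(i) On $\Omega_0$, uniformly over $\Theta$,
\[
\hat f-\tf(0)=O_p\big((h\Lambda)^{-1/2}+h^p+\delta\big).
\]
If $\Lambda\to\infty$ and $h=\delta\vee\Lambda^{-1/(2p+1)}$, this is $O_p(\Lambda^{-p/(2p+1)}+\delta)$.

(ii) Fix a model in $\Theta$, and let $T$ be constant or tend to infinity. Conditionally on $\{\ell>0\}$,
\[
\hat f-\tf(0)=(h\ell)^{-1/2}\mathcal N_n+O_p(h^p+\delta),\qquad \mathcal N_n\Rightarrow R_K^{1/2}\tZ(0)\,\mathbb N .
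\]
\end{theorem}

\subsection{Point-wise estimation of $\tZ^2$}

Define $\hat Z^2=\sum_iw_iU_{Z,i}$ with $U_{Z,i}=(\hat u')^2V_i^a$.

\begin{theorem}\label{TZ}
Let Assumption \ref{Akernel} hold.

(i) On $\Omega_0$, uniformly over $\Theta$,
\[
\hat Z^2-\tZ^2(0)=O_p\big((h\Lambda/\Delta)^{-1/2}+h^\alpha+\delta^2\big).
\]
If $h=\delta\vee(\Delta/\Lambda)^{1/(2\alpha+1)}$, this is $O_p((\Delta/\Lambda)^{\alpha/(2\alpha+1)}+\delta^{\alpha\wedge2})$.

(ii) Fix a model in $\Theta$, and let $T$ be constant or tend to infinity. Conditionally on $\{\ell>0\}$,
\[
\hat Z^2-\tZ^2(0)=(h\ell/\Delta)^{-1/2}\mathcal N_n'+O_p(h^\alpha+\delta^2),\qquad \mathcal N_n'\Rightarrow(2R_K)^{1/2}\tZ^2(0)\,\mathbb N .
\]
\end{theorem}

\begin{remark}
Theorems 3.5, 3.6, 3.9 and 3.10 of \cite{JYZ} work with $b,\sigma\in C^2$ and a continuously differentiable $\tf$. Replacing $f$ by $-\tf(x)$ changes neither the data nor the targets, so this is covered by $(\alpha,\beta,\gamma)=(2,2,1)$, for which $p=2$. The sampling conditions there imply $\delta=o(h^4)$. With $k=1$ and a symmetric kernel we have $K^*=K$. We then obtain the same limiting variances as \cite{JYZ}, with remainder $O_p(h^2)$ in place of $o_p(h)+O_p(h^{1/2}\ell^{-1/2})$.
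\end{remark}

\begin{remark}
The level $\Lambda$ in the two bandwidths need not be known. By Lemma \ref{Ldesign}, $\hat\ell=(\Delta/\delta)\sum_iK(X_i/\delta)$ equals $\ell(1+o_p(1))$ on $\Omega_0$. Rounded to a power of two, it takes one of boundedly many values of order $\Lambda$, outside an event of vanishing probability. By a union bound, it may replace $\Lambda$ in the bandwidths of part (i).
\end{remark}

\subsection{Estimation on an interval}

Although $\tf$ may be a rough function of $x$, it has order $\gamma$ as a function of $(x,u,\tZ)$. Likewise, under \eqref{nondeg}, $a$ is locally a function of $(x,u,u',u'')$ of order $\beta\wedge\gamma$. We regress on estimates of these vectors.

Let $v\in\{b,\tf,a\}$ and $s\ge1$. Put $N=\Lambda$ if $v\in\{b,\tf\}$ and $N=\Lambda/\Delta$ if $v=a$, and let
\[
r=N^{-s/(2s+1)}+\delta,\qquad m=\lfloor\Lambda\delta/(5\Delta)\rfloor .
\]
Divide $J$ into equal \emph{cells} of length $h\ge\delta$, with $h\asymp\delta\vee N^{-1/(2s+1)}$. Divide each cell into $\nu=\lfloor h/\delta\rfloor$ equal \emph{bins}, whose length then lies in $[\delta,2\delta]$. Bin $j$ has midpoint $y_j$, and a \emph{visit} to it is an index $i<n$ such that $X_i$ lies in it. For each bin compute:
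\begin{itemize}
\item the value and derivatives $u_j,u_j',u_j''$ at $y_j$ of the quadratic through the points $(X_i,Y_i)$ of the first three visits;
\item the mean $a_j$ of $V_i^a$ over the first $m$ visits;
\item the mean $\bar V_j$ of $V_i^v$ over the next $m$ visits.
\end{itemize}
Given covariate vectors $\mathbf z_j$, let $\hat P$ minimize, separately on each cell,
\begin{equation}\label{ridge}
\frac1\nu\sum_{j\text{ in the cell}}\big(\bar V_j-P(\mathbf z_j)\big)^2+r^2|P|^2
\end{equation}
over polynomials of total degree at most $k$. Here $|P|$ is the Euclidean norm of the coefficients. Let $\Fit_s(v\mid\mathbf z_j)$ be the function equal to $\hat P(\mathbf z_j)$ on bin $j$. On bin $j$ our estimators are
\[
\check f=\begin{cases}u_j'\Fit_\beta(b\mid y_j)+\frac12u_j''a_j,&\beta\ge\gamma,\\ \Fit_\gamma(\tf\mid y_j,u_j,u_j'\sqrt{a_j}),&\beta<\gamma,\end{cases}
\]
\[
\check Z^2=(u_j')^2\Fit_\alpha(a\mid y_j),\qquad \check Z_*^2=(u_j')^2\Fit_{\beta\wedge\gamma}(a\mid y_j,u_j,u_j',u_j'').
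\]

\begin{theorem}\label{TL2}
On $\Omega_J$, uniformly over $\Theta$,
\begin{align*}
\|\check f-\tf\|_{L^2(J)}&=O_p\big(\Lambda^{-s/(2s+1)}+\delta\big),\qquad s=\beta\vee\gamma,\\
\|\check Z^2-\tZ^2\|_{L^2(J)}&=O_p\big((\Delta/\Lambda)^{\alpha/(2\alpha+1)}+\delta\big).
\end{align*}
If $\beta\wedge\gamma>\alpha$, then on $\Omega_J$, uniformly over $\Theta^*$,
\[
\|\check Z_*^2-\tZ^2\|_{L^2(J)}=O_p\big((\Delta/\Lambda)^{s/(2s+1)}+\delta\big),\qquad s=\beta\wedge\gamma .
\]
\end{theorem}

\subsection{Lower bounds}

Fix $G$ and $x_0=0$. We consider two situations:
\begin{itemize}
\item[(a)] $G=\R$ and $T\to\infty$. Put $\bar T=T$.
\item[(b)] $T\ge1$, and either $G$ is bounded or $T$ is constant. Put $\bar T=1$.
\end{itemize}

\begin{theorem}\label{Tlower}
Let $L$ be large enough, depending on $\alpha,\beta,\gamma$, and assume (a) or (b). There are $c,c_1>0$ and $A>1$ such that, with $\Lambda=c_1\bar T$,
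\[
\liminf_n\ \inf_{\text{estimators}}\ \sup_\theta P_\theta\big(\text{error}\ge cN^{-s/(2s+1)},\ \Omega\big)\ge c
\]
in each row below. In rows 3--5 we assume $\delta=O(N^{-1/(2s+1)})$.
\begin{center}\upshape
\begin{tabular}{clcccc}
\hline
 & error & class & $\Omega$ & $N$ & $s$\\ \hline
1 & of $\tf$ at $0$ & $\Theta^*$ & $\Omega_0$ & $\Lambda$ & $p$\\
2 & of $\tf$ in $L^2(J)$ & $\Theta^*$ & $\Omega_J$ & $\Lambda$ & $\beta\vee\gamma$\\
3 & of $\tZ^2$ at $0$ & $\Theta^*$ & $\Omega_0$ & $\Lambda/\Delta$ & $\alpha$\\
4 & of $\tZ^2$ in $L^2(J)$ & $\Theta$ & $\Omega_J$ & $\Lambda/\Delta$ & $\alpha$\\
5 & of $\tZ^2$ in $L^2(J)$ & $\Theta^*$ & $\Omega_J$ & $\Lambda/\Delta$ & $\alpha\vee(\beta\wedge\gamma)$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

\begin{remark}
Since $\Theta^*\subset\Theta$, the upper and lower bounds match whenever the terms in $\delta$ do not dominate. For $\tf$ in (a), it suffices that $T\Delta\le1$. For $\tZ^2$, it suffices that $T=O(\Delta^{-\epsilon})$, with any $\epsilon$ in (b) and with $\epsilon<1/(2s)$ in (a). We do not claim that the terms in $\delta$ are sharp. In (b), rows 1 and 2 say that no estimator of the generator is uniformly consistent.
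\end{remark}

\section{Empirical likelihood point-wise confidence intervals}

For a candidate value $\vartheta$ of $\tf(0)$, let
\[
l_f(\vartheta)=-2\log\max\Big\{\prod_inp_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iw_i(U_{f,i}-\vartheta)=0\Big\},
\]
with value $+\infty$ if the constraints cannot be met. Define $l_Z$ in the same way from $U_{Z,i}$. Put
\[
s_f^2=\frac{R_K\tZ^2(0)}{h\ell},\qquad s_Z^2=\frac{2R_K\tZ^4(0)\Delta}{h\ell}.
\]

\begin{theorem}\label{TEL}
Let Assumption \ref{Akernel} hold. Fix a model in $\Theta$ with $\tZ(0)\ne0$, let $T$ be constant or tend to infinity, and let $t\in\R$. Conditionally on $\{\ell>0\}$:

(i) if $h\ell(h^p+\delta)^2\to0$ in probability, then $l_f(\tf(0)+ts_f)\Rightarrow(\mathbb N-t)^2$;

(ii) if $h\ell(h^\alpha+\delta^2)^2/\Delta\to0$ in probability, then $l_Z(\tZ^2(0)+ts_Z)\Rightarrow(\mathbb N-t)^2$.

In particular, if $c_\eps$ is the $(1-\eps)$-quantile of $\chi^2(1)$, the sets $\{l_f\le c_\eps\}$ and $\{l_Z\le c_\eps\}$ have asymptotic coverage $1-\eps$ under the respective conditions.
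\end{theorem}

\begin{remark}
Theorem 4.3 of \cite{JYZ} asks for $h\ell\to\infty$, $h^3\ell/\Delta\to0$ and $\Delta=o(h^{16})$. These cannot hold together, because $h^3\ell/\Delta=(h\ell)(h^2/\Delta)$. The condition in (ii) holds, for example, when $T$ is constant and $\delta\le h=o(\Delta^{1/(2\alpha+1)})$.
\end{remark}

\section{Proofs}

We begin with six lemmas. Constants $c,C$ do not depend on $n$ or on the model in $\Theta$. We write $\E_i=\E[\,\cdot\mid\mathcal F_{t_i}]$. The scale function $S$ is normalized by $S(0)=0$ and $S'(y)=\exp(-\int_0^y2b/a)$. Standard stochastic calculus is used as in \cite{RY}. The diffusion killed at $\tau$ has a positive transition density \cite[\S4.11]{IM}. Hence the observations in $G$ are a.s.\ distinct, and for a fixed model $P(\ell>0)$ is bounded away from $0$.

\begin{lemma}\label{Lreg}
(i) On $I$, $\|u''\|_1$, $\|\tZ\|_{\min(\alpha,\beta+1,\gamma+1)}$ and $\|\tf\|_q$ are at most $C$.

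(ii) If a quadratic $P$ agrees with $u$ at three distinct points of $[y-d,y+d]\subset I$, then $|P^{(j)}(y)-u^{(j)}(y)|\le Cd^{3-j}$ for $j=0,1,2$.

(iii) Let the model belong to $\Theta^*$ and let $s=\beta\wedge\gamma>1$. On each subinterval of $J$ of length $h\le c$ there is a polynomial $P^0$ of degree at most $k$ with $|P^0|\le C$ and $|a-P^0(\cdot,u,u',u'')|\le Ch^s$.
\end{lemma}

\begin{proof}
(i) Bounds on Hölder norms of order at least $1$ are preserved by products, compositions and reciprocals of functions bounded away from $0$. By \eqref{pde}, $u''=-2(bu'+f(\cdot,u,\sigma u'))/a$ is bounded, so $\|u'\|_1\le C$. Put $s_0=\min(\alpha,\beta,\gamma)$. The same identity shows that $\|u'\|_s\le C$ implies $\|u'\|_{1+s\wedge s_0}\le C$. Iteration gives $\|u'\|_{1+s_0}\le C$, and the three bounds follow.

(ii) By Rolle's theorem, each of $u-P$, $(u-P)'$ and $(u-P)''$ vanishes somewhere in $[y-d,y+d]$. The last is $C$-Lipschitz because $P''$ is constant. Integrate twice. No separation of the nodes is needed.

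(iii) Let $\mathbf z(y)=(y,u(y),u'(y),u''(y))$ and
\[
F(x,z_0,z_1,z_2;\varsigma)=\tfrac12\varsigma^2z_2+b(x)z_1+f(x,z_0,\varsigma z_1).
\]
The curve $y\mapsto(\mathbf z(y);\sigma(y))$ is $C$-Lipschitz and lies in $\{F=0\}$. Take $y_0$ in the subinterval. On a ball of fixed radius about $(\mathbf z(y_0);\sigma(y_0))$, the function $F$ has bounded Hölder norm of order $s>1$, and $|\partial_\varsigma F|\ge1/(2L)$ by \eqref{nondeg}. By the implicit function theorem, in a neighbourhood of fixed size the zero set is a graph $\varsigma=\Psi(\mathbf z)$. Iterating in $\nabla\Psi=-\nabla_{\mathbf z}F/\partial_\varsigma F$ as in (i) bounds the Hölder norm of order $s$ of $\Psi$. For $h\le c$ we thus have $a=\Psi^2(\mathbf z)$ on the subinterval. Take for $P^0$ the Taylor polynomial of $\Psi^2$ at $\mathbf z(y_0)$ of degree $\lceil s\rceil-1$.
\end{proof}

Let $\xi_i=(W_{t_{i+1}}-W_{t_i})/\sqrt\Delta$. To treat the three responses together, define
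\begin{center}
\begin{tabular}{ccccc}
\hline
$v$ & $\varrho_v$ & $c_v$ & $\xi_i^v$ & $d_v$\\ \hline
$b$ & $\Delta^{-1/2}$ & $\sigma$ & $\xi_i$ & $\delta$\\
$\tf$ & $\Delta^{-1/2}$ & $\tZ$ & $\xi_i$ & $\delta$\\
$a$ & $1$ & $\sqrt2\,a$ & $(\xi_i^2-1)/\sqrt2$ & $\Delta^{(\alpha\wedge2)/2}$\\ \hline
\end{tabular}
\end{center}
Put $\delta_0=\sqrt\Delta(\log n)^{3/4}=o(\delta)$. Let $E_n$ be the event that $X$ has oscillation at most $\delta_0$ on every interval $[t_i,t_{i+1}]$, $i<n$, during which it meets $J$.

\begin{lemma}\label{Lresp}
We have $\sup_\Theta P(E_n^c)\to0$. There are $\mathcal F_{t_{i+1}}$-measurable variables $\eps_i^v$ such that, on $\{X_i\in J\}$,
\[
\E_i\eps_i^v=0,\qquad \E_i|\eps_i^v-\varrho_vc_v(X_i)\xi_i^v|^2\le C\Delta\varrho_v^2,
\]
and $|V_i^v-v(X_i)-\eps_i^v|\le Cd_v$ on $E_n\cap\{X_i\in J\}$.
\end{lemma}

\begin{proof}
Consider the first time in $[t_i,t_{i+1}]$ at which $|X|\le3/2$. The coefficients are bounded on $I$. By the exponential martingale inequality, the probability of then moving by $\delta_0/2$ within time $\Delta$ is at most $2\exp(-c(\log n)^{3/2})$. If there is no such move and the path meets $J$, that first time is $t_i$ and the oscillation is at most $\delta_0$. Summing over $i$ proves the first claim.

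Let $X_i\in J$, and let $\zeta$ be the minimum of $t_{i+1}$ and the first exit time from $(-2,2)$ after $t_i$. Then $P(\zeta<t_{i+1}\mid\mathcal F_{t_i})\le2e^{-c/\Delta}$, and $\zeta=t_{i+1}$ on $E_n$. The increment $D_t=X_{t\wedge\zeta}-X_i$ satisfies $|\E_iD_t|\le C\Delta$ and $\E_iD_t^4\le C\Delta^2$.

For $v\in\{b,\tf\}$ take $\eps_i^v=\Delta^{-1}\int_{t_i}^\zeta c_v(X_t)\,dW_t$. The claims follow from It\^o's isometry, since $v$ and $c_v$ are Lipschitz on $I$.

For $v=a$ take $\eps_i^a=(D_\zeta^2-\E_iD_\zeta^2)/\Delta$. The Burkholder--Davis--Gundy inequality gives $\E_i|D_\zeta-\sigma(X_i)\sqrt\Delta\,\xi_i|^4\le C\Delta^4$, which yields the second moment bound. Finally,
\[
\E_iD_\zeta^2=\E_i\int_{t_i}^\zeta\big(a(X_t)+2D_tb(X_t)\big)dt .
\]
The integrand equals $a(X_i)+C_iD_t+O(|D_t|^{\alpha\wedge2})$ with $C_i$ bounded and $\mathcal F_{t_i}$-measurable. Hence $\E_iD_\zeta^2/\Delta=a(X_i)+O(d_a)$.
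\end{proof}

\begin{lemma}\label{Ldesign}
(i) If $R$ is a stopping time with $\ell_R\le A\Lambda$, then for $y\in J$,
\[
\E\ell(R,y)\le C\Lambda,\qquad \E|\ell(R,y)-\ell_R|\le C\Lambda|y|^{1/2}.
\]
Let $\delta\le h\to0$. The following hold on $\{\ell\le A\Lambda\}$, uniformly over $\Theta$.

(ii) For Lipschitz $\varphi$ with compact support, $(\Delta/h)\sum_i\varphi(X_i/h)=\ell\int\varphi+o_p(\Lambda)$.

(iii) Let $\eta_i$ be $\mathcal F_{t_{i+1}}$-measurable and vanish when $|X_i|>h$. If $\E_i|\eta_i|\le C$, then $\sum_i|\eta_i|=O_p(h\Lambda/\Delta)$. If $\E_i\eta_i=0$ and $\E_i\eta_i^2\le C$, then $\sum_i\eta_i=O_p((h\Lambda/\Delta)^{1/2})$.
\end{lemma}

\begin{proof}
(i) By symmetry and Fatou's lemma we may take $y>0$ and $R$ bounded. The It\^o--Tanaka formula for $z\mapsto S((z\vee0)\wedge y)$ gives
\[
(S'a)(y)\ell(R,y)-a(0)\ell_R=2\int_0^R\one_{(0,y)}(X_t)(S'\sigma)(X_t)\,dW_t+O(y).
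\]
Taking expectations proves the first bound. By that bound and the occupation formula, the stochastic integral has second moment at most $Cy\Lambda$. As $S'a$ is Lipschitz and bounded below, the second bound follows.

(ii) On $E_n$,
\[
\Big|\frac\Delta h\sum_i\varphi(X_i/h)-\int\varphi(z)\ell(T,hz)\,dz\Big|\le C\frac{\delta_0}h\int_{|z|\le C}\ell(T,hz)\,dz .
\]
Apply (i) to $R=T\wedge\inf\{t:\ell_t>A\Lambda\}$, which equals $T$ on $\{\ell\le A\Lambda\}$.

(iii) By (ii), the number of indices with $|X_i|\le h$ is $O_p(h\Lambda/\Delta)$. Stop the sums after $Mh\Lambda/\Delta$ such indices, use Markov's or Chebyshev's inequality, and let $M\to\infty$.
\end{proof}

Define $Q_n^v=(\Delta/(R_Kh\ell))^{1/2}\sum_iK^*(X_i/h)\xi_i^v$.

\begin{lemma}\label{Llp}
Let Assumption \ref{Akernel} hold, and let $v\in\{b,\tf,a\}$ satisfy $\|v\|_s\le C$ with $s\le k+1$. On $\Omega_0$, uniformly over $\Theta$, we have $Q_n^v=O_p(1)$ and
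\[
\sum_iw_iV_i^v-v(0)=\varrho_v\Big(\frac\Delta{h\ell}\Big)^{1/2}\big(R_K^{1/2}c_v(0)Q_n^v+o_p(1)\big)+O_p(h^s+d_v).
\]
\end{lemma}

\begin{proof}
Lemma \ref{Ldesign}(ii) gives $\Delta\Gamma_n/(h\ell)=\Gamma+o_p(1)$. Therefore
\begin{equation}\label{weights}
w_i=\frac\Delta{h\ell}\big(\mathbf e(0)^\top\Gamma^{-1}+o_p(1)\big)(K\mathbf e)(X_i/h),
\end{equation}
where the $o_p(1)$ term does not depend on $i$, and $\sum_i|w_i|=O_p(1)$. The weights reproduce polynomials of degree $k$, so $\sum_iw_iv(X_i)=v(0)+O_p(h^s)$. By Lemma \ref{Lresp} it remains to treat $\sum_iw_i\eps_i^v$. That lemma and Lemma \ref{Ldesign}(iii) give
\begin{align*}
\sum_i(K\mathbf e)(X_i/h)\xi_i^v&=O_p\big((h\Lambda/\Delta)^{1/2}\big),\\
\sum_i(K\mathbf e)(X_i/h)\big(\eps_i^v/\varrho_v-c_v(0)\xi_i^v\big)&=O_p\big((\sqrt\Delta+h)(h\Lambda/\Delta)^{1/2}\big).
\end{align*}
Combine these with \eqref{weights}.
\end{proof}

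The next lemma replaces recurrence and the conditions on the local time in \cite{JYZ}. Its proof is in the spirit of the asymptotic Knight theorem \cite[Ch.~XIII]{RY}.

\begin{lemma}\label{Lclt}
Let Assumption \ref{Akernel} hold, fix a model, and let $T$ be constant or tend to infinity. There is a deterministic $\Lambda$, bounded away from $0$, such that conditionally on $\{\ell>0\}$ both $\ell/\Lambda$ and $\Lambda/\ell$ are tight and $Q_n^v\Rightarrow\mathbb N$.
\end{lemma}

\begin{proof}
For $F\in L^2(\mathcal F_\infty)$ write $F=\E F+\int_0^\infty H_t\,dW_t$, and define a seminorm by
\[
[F]_h^2=\E\int_0^\infty H_t^2\one\{|X_t|\le2h\}\,dt\le\E F^2 .
\]
In Steps 1 and 2 we choose $\Lambda$, prove tightness, and show that
\begin{equation}\label{energy}
[\chi(\ell/\Lambda)]_h\to0\quad\text{for every }\chi\in C^1([0,\infty))\text{ with compact support}.
\end{equation}

\emph{Step 1: $T$ is constant, or $\ell_\infty<\infty$ a.s.} Take $\Lambda=1$. Then $\ell$ converges from below to a finite variable $\ell^*$, which gives both tightness claims. Moreover $\chi(\ell)\to\chi(\ell^*)$ in $L^2$. Since $\{t:X_t=0\}$ is Lebesgue-null, $[\chi(\ell^*)]_h\to0$ by dominated convergence.

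\emph{Step 2: the remaining case.} Now $T\to\infty$, $\tau=\infty$ and $X$ is recurrent. Let $H_0$ be the hitting time of $0$, and put $\psi_\lambda(y)=\E^ye^{-\lambda H_0}$, where the superscript is the starting point. Let $\rho(z)=\inf\{t:\ell_t>z\}$. The process $\rho-H_0$ is a subordinator independent of $H_0$, so
\[
\E e^{-\lambda\rho(z)}=\psi_\lambda(x_0)e^{-z\Phi(\lambda)}
\]
with $\Phi$ positive and concave and $\Phi(0+)=0$. Take $\Lambda=1/\Phi(1/T)\to\infty$. Then $\E e^{-\rho(z\Lambda)/T}\to e^{-z}$. As $\{\ell>z\Lambda\}=\{\rho(z\Lambda)<T\}$, Markov's inequality gives
\[
\limsup P(\ell>z\Lambda)\le e^{1-z},\qquad \limsup P(\ell\le z\Lambda)\le\frac{1-e^{-z}}{1-e^{-1}} .
\]
This proves tightness.

Fix an integer $j\ge1$, and let $\lambda=j/T$ and $z\le A$. For $t\le\rho(z\Lambda)$, the Markov property gives
\[
\E[e^{-\lambda\rho(z\Lambda)}\mid\mathcal F_t]=\psi_\lambda(X_t)\exp\big(-\lambda t-\Phi(\lambda)(z\Lambda-\ell_t)\big).
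\]
The function $\psi_\lambda$ increases to the left of $0$ and decreases to the right. On each side it satisfies $(\psi_\lambda'/S')'=2\lambda\psi_\lambda/(aS')\ge0$. The local time terms in the displayed martingale must cancel, so
\[
\tfrac12a(0)\big(\psi_\lambda'(0-)-\psi_\lambda'(0+)\big)=\Phi(\lambda)\le j/\Lambda .
\]
It follows that $|\psi_\lambda'|\le Cj/\Lambda$ on $J\setminus\{0\}$. The integrand of the martingale is thus at most $Cj/\Lambda$ in absolute value while $X_t\in J$, and it vanishes after $\rho(z\Lambda)$. Lemma \ref{Ldesign}(i) yields
\begin{equation}\label{mono}
\sup_{z\le A}\,[e^{-j\rho(z\Lambda)/T}]_h^2\le Cj^2h/\Lambda\to0 .
\end{equation}

Let $\chi$ be supported in $[0,A]$. Then
\[
\chi(\ell/\Lambda)=\chi(0)+\int_0^A\chi'(z)\one\{\rho(z\Lambda)<T\}\,dz .
\]
For $\eps\le1/4$, the Weierstrass theorem provides a polynomial $\pi$ with $|\pi(e^{-t})-\one\{t<1\}|\le\eps+\one\{|t-1|<\eps\}$ for all $t\ge0$. Let $F_\eps$ be the last display with the indicator replaced by $\pi(e^{-\rho(z\Lambda)/T})$. By \eqref{mono}, $[F_\eps]_h\to0$. Also
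\begin{equation}\label{approx}
|F_\eps-\chi(\ell/\Lambda)|\le C\eps+C\big(A\wedge(\ell_{T+\eps T}-\ell_{T-\eps T})/\Lambda\big).
\end{equation}
The function $\mu(t)=\E^0\ell_t$ is concave. Indeed, its derivative is the transition density from $0$ to $0$, which is nonincreasing in $t$ by the spectral representation \cite[\S4.11]{IM}. Furthermore $\mu(T)\le e\,\E^0\int_0^\infty e^{-t/T}d\ell_t=e\Lambda$. On $\{H_0\le T/4\}$, an event of probability tending to one, we get
\[
\E[\ell_{T+\eps T}-\ell_{T-\eps T}\mid\mathcal F_{H_0}]\le2\eps T\,\frac{\mu(T/2)}{T/2}\le4e\eps\Lambda .
\]
The bounded variable in \eqref{approx} therefore has second moment at most $C\eps+o(1)$. Letting $\eps\to0$ proves \eqref{energy}.

\emph{Step 3: the limit law.} We have $\xi_i^v=\int_{t_i}^{t_{i+1}}e_s\,dW_s$, where $e_s=\Delta^{-1/2}$ if $v\ne a$ and $e_s=\sqrt2(W_s-W_{t_i})/\Delta$ if $v=a$. Put
\[
M_t=\Big(\frac\Delta{R_Kh\Lambda}\Big)^{1/2}\sum_i\int_{t_i\wedge t}^{t_{i+1}\wedge t}K^*(X_i/h)\one\{|X_s|\le2h\}\,e_s\,dW_s .
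\]
On $E_n$ the indicator may be removed, so $Q_n^v=M_T/\sqrt{\ell/\Lambda}$ there. The variables $\int_{t_i}^{t_{i+1}}e_s^2ds$ have conditional mean $1$ and bounded conditional variance. Lemma \ref{Ldesign}(ii),(iii) and $h\Lambda/\Delta\to\infty$ give $\langle M\rangle_T=\ell/\Lambda+o_p(1)$.

Write $M_t=B^n(\langle M\rangle_t)$, where the Brownian motion $B^n$ is continued independently after $\langle M\rangle_T$. For a step function $\varphi$ with compact support, let
\[
\mathcal E_t=\exp\Big(\mathrm i\int_0^t\varphi(\langle M\rangle_s)\,dM_s+\frac12\int_0^{\langle M\rangle_t}\varphi^2\Big).
\]
This is a uniformly bounded martingale whose integrand vanishes when $|X_t|>2h$. By It\^o's isometry, the Cauchy--Schwarz inequality and \eqref{energy},
\[
|\E[(\mathcal E_T-1)\chi(\ell/\Lambda)]|\le C[\chi(\ell/\Lambda)]_h\to0 .
\]
Equivalently,
\[
\E\big[e^{\mathrm i\int\varphi\,dB^n}\chi(\ell/\Lambda)\big]-e^{-\frac12\int\varphi^2}\,\E\chi(\ell/\Lambda)\to0 .
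\]
Every limit point $(B,V)$ of the tight sequence $(B^n,\ell/\Lambda)$ thus has independent components, and along the corresponding subsequence $(M_T,\ell/\Lambda)\Rightarrow(B_V,V)$. Given $V>0$, the variable $B_V/\sqrt V$ is standard normal. Since $\lim_{\eps\to0}\limsup_nP(0<\ell/\Lambda\le\eps)=0$, the lemma follows.
\end{proof}

\begin{lemma}\label{Lridge}
Use the notation of Section 3.3. On $\Omega_J$, outside an event whose probability tends to $0$ uniformly over $\Theta$, every bin has at least $2m$ visits and
\begin{equation}\label{pilot}
\max_j|(u_j,u_j',u_j'')-(u,u',u'')(y_j)|\le C\delta,\qquad \max_j|a_j-a(y_j)|\le C\delta+\Lambda^{-1/2}.
\end{equation}
Suppose further that there is a deterministic vector function $\mathbf z$ on $J$, with $|\mathbf z|\le C$, such that:
\begin{itemize}
\item[(1)] on each cell, $|v-P^0(\mathbf z)|\le Ch^s$ for a polynomial $P^0$ of degree at most $k$ with $|P^0|\le C$;
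\item[(2)] $\mathbf z_j$ is a function of $(y_j,u_j,u_j',u_j'',a_j)$, and \eqref{pilot} implies $\max_j|\mathbf z_j-\mathbf z(y_j)|\le C_0r$ for a constant $C_0$.
\end{itemize}
Then $\|\Fit_s(v\mid\mathbf z_j)-v\|_{L^2(J)}=O_p(r)$ on $\Omega_J$, uniformly over the models satisfying (1) and (2).
\end{lemma}

\begin{proof}
On $E_n\cap\Omega_J$, the path spends time at least $\Lambda(\delta-2\delta_0)$ in the part of a bin at distance more than $\delta_0$ from its ends. Each sampling interval containing such a time starts with a visit. For large $n$ there are thus at least $2m\ge6$ visits. The first bound in \eqref{pilot} is Lemma \ref{Lreg}(ii). By Lemma \ref{Lresp}, $a_j-a(y_j)$ is $O(\delta)$ plus a martingale average with second moment at most $C/m$. The probability that one of these averages exceeds $\Lambda^{-1/2}$ in absolute value is at most $C\Lambda/(\delta m)\le C/\log^2n$.

Let $\bar\eps_j$ be $m^{-1}$ times the sum of $\eps_i^v$ over those of the visits number $m+1,\dots,2m$ to bin $j$ that occur. Different bins use different indices, and the selection of $i$ is $\mathcal F_{t_i}$-measurable. So the $\bar\eps_j$ are orthogonal, and
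\begin{equation}\label{binvar}
\E\bar\eps_j^2\le C\varrho_v^2/m\le C/(N\delta).
\end{equation}
Let $\mathbf m_j$ and $\mathbf m_j^0$ be the vectors of monomials of degree at most $k$ in $\mathbf z_j$ and in $\mathbf z(y_j)$. Put $\mathbf n_j=(\mathbf m_j-\mathbf m_j^0)/r$ if bin $j$ has at least $m$ visits and $|\mathbf z_j-\mathbf z(y_j)|\le C_0r$, and $\mathbf n_j=0$ otherwise. Then $|\mathbf n_j|\le C$, and $\mathbf n_j$ is known at the time of visit number $m+1$ to bin $j$. Hence the vectors $\mathbf n_j\bar\eps_j$ are also orthogonal and satisfy the bound \eqref{binvar}.

Fix a cell. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm given by averaging over its $\nu$ bins. Let $\Pi$ be the orthogonal projection onto the deterministic space $\{(\mathbf m_j^0\cdot d)_j\}$, where $d$ ranges over coefficient vectors. This space has bounded dimension. Put $\mathbf y=\nu^{-1}\sum_j\mathbf n_j\bar\eps_j$. By orthogonality,
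\begin{equation}\label{noise}
\E\|\Pi\bar\eps\|^2+\E|\mathbf y|^2\le\frac C{N\delta\nu}\le\frac C{Nh}\le Cr^2 .
\end{equation}

Now work on $E_n\cap\Omega_J$ and assume \eqref{pilot}. Identify polynomials with their coefficient vectors. By Lemma \ref{Lresp}, (1) and (2), we have $\bar V_j=\mathbf m_j\cdot P^0+\bar\eps_j+O(r)$. Let $d=\hat P-P^0$ and $Q^2=\|\mathbf m\cdot d\|^2+r^2|d|^2$. The normal equations of \eqref{ridge} give
\begin{align*}
Q^2&=\langle\mathbf m\cdot d,\bar V-\mathbf m\cdot P^0\rangle-r^2P^0\cdot d\\
&\le CrQ+\langle\mathbf m^0\cdot d,\Pi\bar\eps\rangle+r\,d\cdot\mathbf y .
\end{align*}
Since $\|\mathbf m^0\cdot d\|\le\|\mathbf m\cdot d\|+Cr|d|\le CQ$, we obtain $Q\le C(r+\|\Pi\bar\eps\|+|\mathbf y|)$. As $v$ is Lipschitz, the mean squared error of the fit over the cell is at most $C(Q^2+r^2)$. Average over the cells and apply \eqref{noise} and Markov's inequality.
\end{proof}

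\begin{proof}[Proof of Theorems \ref{Tf} and \ref{TZ}]
Work on $\Omega_0$. By Lemma \ref{Ldesign}(ii) with bandwidth $\delta$, the interval $[-\delta,\delta]$ contains at least three observations, outside an event of vanishing probability. Lemma \ref{Lreg}(ii) gives
\[
\hat u'=u'(0)+O_p(\delta^2),\qquad \hat u''=u''(0)+O_p(\delta).
\]
By Lemma \ref{Llp} with bandwidth $\delta$, and since $\Delta/\delta\to0$,
\[
\hat a_\delta-a(0)=O_p\big((\Delta/(\delta\Lambda))^{1/2}+\delta\big)=o_p\big((h\Lambda)^{-1/2}\big)+O_p(\delta).
\]
If $\beta\ge q$, use $\tf=bu'+\frac12au''$, $\sum_iw_i=1$ and Lemma \ref{Llp} with $(v,s)=(b,\beta)$. If $\beta<q$, use that lemma with $(v,s)=(\tf,q)$, as Lemma \ref{Lreg}(i) allows. In both cases
\[
\hat f-\tf(0)=(h\ell)^{-1/2}\big(R_K^{1/2}\tZ(0)Q_n^b+o_p(1)\big)+O_p(h^p+\delta).
\]
With $(v,s)=(a,\alpha)$, and because $d_a\le h^\alpha+\delta^2$, we get in the same way
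\[
\hat Z^2-\tZ^2(0)=(h\ell/\Delta)^{-1/2}\big((2R_K)^{1/2}\tZ^2(0)Q_n^a+o_p(1)\big)+O_p(h^\alpha+\delta^2).
\]
This proves (i) in both theorems. For (ii), take $\Lambda$ from Lemma \ref{Lclt}. The event $\{\Lambda/A\le\ell\le A\Lambda\}$ is of the form $\Omega_0$, and for large $A$ its conditional probability is eventually as close to one as we wish. The two expansions therefore hold conditionally on $\{\ell>0\}$, and Lemma \ref{Lclt} gives the limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TL2}]
We check the conditions of Lemma \ref{Lridge}. For the two fits with covariate $y_j$, take $\mathbf z(y)=y$ and the Taylor polynomials of $b$ and $a$.

For the fit of $\tf$, take the Lipschitz curve $\mathbf z(y)=(y,u(y),\tZ(y))$. Since $\tf=-f(\mathbf z)$, a Taylor polynomial of $-f$ gives (1) with $s=\gamma$. Condition (2) follows from \eqref{pilot}, $a\ge L^{-2}$ and $\Lambda^{-1/2}\le Cr$.

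For the fit in $\check Z_*^2$, take $\mathbf z(y)=(y,u(y),u'(y),u''(y))$. Here $h\to0$ and $\beta\wedge\gamma>\alpha\ge1$, so (1) is Lemma \ref{Lreg}(iii). Condition (2) follows from the first bound in \eqref{pilot}.

Thus each fit has error $O_p(r)$. By \eqref{pilot}, the factors $u_j'$ and $(u_j')^2$, and the term $\frac12u_j''a_j$ in $\check f$, add errors of at most the same order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlower}]
We use the two-point and hypercube methods \cite[Ch.~2]{Tsy}. The models to be compared must have the same $u$, since otherwise $Y$ would tell them apart.

\emph{Step 1: the models.} Let $b_0$ be smooth and nonincreasing, equal to $0$ on $I$ and to $-\operatorname{sgn}x$ for $|x|\ge3$. For $\kappa\in\{0,1,2\}$ and a smooth $\psi$ supported in $J$, put
\[
f(x,y,z)=-b_0(x)-3(y-x)+\kappa(z-1)-\psi(x),\qquad g(x)=x .
\]
All our models have $u(x)=x$, $\sigma=1$ and $b=b_0$ outside $J$. They satisfy the well-posedness condition \cite[Assumption 2.1]{JYZ} with $\mu=-3$, $C_2=2$ and $\lambda=-1$. If $u(x)=x$ everywhere, \eqref{pde} says
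\begin{equation}\label{linear}
\tf=b=b_0-\kappa(\sigma-1)+\psi,\qquad\text{and}\quad \tZ=\sigma .
\end{equation}

Choose $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$ and $\int\phi=\int x\phi(x)\,dx=0$. For a small $\eta>0$, to be fixed last, put
\[
M=\lceil\eta^{-1}(N\vee1)^{1/(2s+1)}\rceil,\qquad h=1/M,\qquad \phi_h(x)=\eta h^s\phi(x/h).
\]
Then $h\le\eta$ and $Nh^{2s+1}\le1$. For $e\in\{-1,1\}^M$ let $\phi_e=\sum_je_j\phi_h(\cdot-x_j)$, where $x_j=-1+(2j-1)h$. The norms $\|\phi_h\|_s$ and $\|\phi_e\|_s$ are at most $C\eta$.

\emph{Row 1.} Here $s=p\ge\beta$. Since also $p\ge q$, at least one of the following cases applies.
\begin{itemize}
\item If $p\ge\gamma$, use \eqref{linear} with $\sigma=1$, $\kappa=1$ and $\psi\in\{0,\phi_h\}$.
\item If $p\ge\alpha$, use \eqref{linear} with $\sigma=1+\phi_h$, $\psi=0$ and $\kappa\in\{1,2\}$.
\item If $p\ge\beta+1$, take $\sigma=1$, $\psi=0$, $u(x)=x+\int_{-\infty}^x\phi_h$ and $\kappa\in\{1,2\}$. Define $b$ by \eqref{pde}. On $I$,
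\[
\tf=3(u-x)-\kappa\phi_h,\qquad b=\frac{\tf-\frac12\phi_h'}{1+\phi_h},\qquad \|b\|_{p-1}\le C\eta .
\]
\end{itemize}
In each case the two models share $u$ and $\sigma$. Their drifts differ by at most $C|\phi_h|$, and their values of $\tf(0)$ differ by $\eta h^s$.

\emph{Row 2.} Use \eqref{linear} with $\sigma=1$, $\kappa=1$ and $\psi=\phi_e$.

\emph{Row 3.} Take $b=b_0$, $\psi=0$ and $\kappa\in\{1,2\}$. Let $u''=\phi_h$ with $u(x)=x$ outside $[-h,h]$, which the moment conditions on $\phi$ allow. Equation \eqref{pde} holds if $\sigma_\kappa(x)$ is the root near $1$ of
\[
\tfrac12\varsigma^2u''+\kappa(\varsigma u'-1)-3(u-x)=0 .
\]
This root is a fixed smooth function of $(u-x,u'-1,u'')$, equal to $1$ at the origin. Hence $\sigma_\kappa=1$ outside $[-h,h]$ and $\|\sigma_\kappa-1\|_\alpha\le C\eta$. Since $|u-x|+|u'-1|\le C\eta h^{\alpha+1}$, linearization gives
\[
\sigma_\kappa(0)=1-\eta h^\alpha\Big(\frac1{2\kappa}+O(\eta)\Big).
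\]
The two values of $\tZ^2(0)$ thus differ by at least $c\eta h^\alpha$.

\emph{Rows 4 and 5.} Use \eqref{linear} with $\sigma=1+\phi_e$. In row 4 take $\kappa=0$ and $\psi=0$. In row 5 take $\kappa=1$. If $s\ge\beta$, take $\psi=0$. Otherwise $s\ge\gamma$, and we take $\psi=\phi_e$, so that $b=b_0$.

For large $L$ and small $\eta$ all these models lie in $\Theta$. The expression in \eqref{nondeg} equals $\kappa+O(\eta)$, so except in row 4 they lie in $\Theta^*$. All satisfy $|b|+|\sigma-1|\le C\eta$ on $I$. In rows 3--5 we have moreover
\begin{equation}\label{small}
|b|+|\sigma-1|+h|\sigma'|\le C\eta h^s\quad\text{on }I .
\end{equation}

\emph{Step 2: the local time.} We show that there are $c_0,c_1,A$, independent of small $\eta$, such that for all these models and large $n$,
\begin{equation}\label{events}
\sup_{y\in I}\E\ell(T,y)\le C\bar T,\qquad P(\Omega_0)\ge0.9,\qquad P(\Omega_J)\ge c_0 .
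\end{equation}
The first bound follows from Tanaka's formula, applied to the bounded martingale $S(X)$ if $G$ is bounded and to $X$ otherwise. Given $c_1$, it allows us to choose $A$ with $P(\ell>A\Lambda)\le0.05$.

Write $S(X_t)=B(\langle S(X)\rangle_t)$ for a Brownian motion $B$ with local time $L^B$. Then
\[
(S'a)(y)\,\ell(t,y)=L^B\big(\langle S(X)\rangle_t,S(y)\big),
\]
and $S'$ and $a$ are $1+O(\eta)$ on $I$. In case (b), let $\zeta$ be the minimum of $1/2$ and the exit time of $B$ from $(-1.5,1.5)$. Then $2\ell(T,y)\ge L^B(\zeta,S(y))$ for $y\in J$, and $S(J)\subset[-1.1,1.1]$. Now $L^B(\zeta,0)>0$ a.s., and $\inf_{|z|\le1.1}L^B(\zeta,z)>0$ with positive probability. This gives \eqref{events} for small $c_1$.

In case (a), let $R$ be the first time at which $a(0)\ell_t$ exceeds $z_0=4c_1T$. By the second Ray--Knight theorem \cite[Ch.~XI]{RY}, on each side of $0$ the process $(S'a)(y)\ell(R,y)$, indexed by $|S(y)|$, is a squared Bessel process of dimension $0$ started at $z_0$. It is a martingale with variance $4z_0|S(y)|$. By Doob's inequality, $\inf_J\ell(R,\cdot)\ge c_1T$ with probability tending to one. Also $\E R=z_0\int_\R(S'a)^{-1}\le Cc_1T$, so $P(R>T)\le Cc_1$. Again \eqref{events} follows for small $c_1$.

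\emph{Step 3: neighbouring models are close.} Consider the two models of row 1 or row 3, or two models whose vectors $e$ differ in one coordinate. They have the same $u$, and their coefficients $(b,\sigma)$ agree outside an interval $D\subset J$ of length $2h$. We claim that the total variation distance between the laws of the observations satisfies
\begin{equation}\label{tv}
\mathrm{TV}\le C\eta+o(1).
\end{equation}
It suffices to consider $X$. In rows 1 and 2 the volatility is common. Girsanov's theorem and \eqref{events} bound the Kullback--Leibler divergence of the paths by $C\eta^2h^{2s+1}\bar T\le C\eta^2$, and Pinsker's inequality applies.

In rows 3--5, let $\mathsf H(y)$ be the Hellinger distance between the two laws of $X_\Delta$ started at $y$. We use the Kabanov--Liptser--Shiryaev inequality \cite[\S V.4]{JS}. For two Markov chains with the same initial state it states that
\begin{equation}\label{kls}
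\mathrm{TV}\le C\Big(\E\sum_{i<n}\mathsf H^2(X_i)\Big)^{1/2},
\end{equation}
with an absolute constant and the expectation under either chain. By hypothesis $h\ge c_\eta\delta$ for some $c_\eta>0$. If $\operatorname{dist}(y,D)\ge h$, the two diffusions coincide until they hit $D$. They do so before time $\Delta$ with probability at most $2e^{-ch^2/\Delta}$, so $\mathsf H^2(y)=o(1/n)$ uniformly in such $y$.

Suppose $\operatorname{dist}(y,D)<h$. At a cost $o(1/n)$ we may ignore the stopping and set $b=0$ outside $I$, so that \eqref{small} holds on $\R$. For either model put $\Xi(z)=\int_y^z1/\sigma$. Then $\Xi(X)$ is a Brownian motion with drift $b/\sigma-\sigma'/2=O(\eta h^{s-1})$. By Girsanov's theorem, the law of $X_\Delta$ is within squared Hellinger distance $C\eta^2h^{2s-2}\Delta\le C\eta^2h^{2s}$ of the density
\[
p_1(z)=\varphi_\Delta(\Xi(z))/\sigma(z),
\]
where $\varphi_\Delta$ is the $N(0,\Delta)$ density. Let $p_0(z)=\varphi_\Delta(z-y)$. As $\Xi(z)=(z-y)(1+O(\eta h^s))$,
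\[
|\log(p_1/p_0)(z)|\le C\eta h^s\big(1+(z-y)^2/\Delta\big).
\]
Using $(\sqrt{p_1}-\sqrt{p_0})^2\le(p_1+p_0)\log^2(p_1/p_0)$ and the triangle inequality, we obtain $\mathsf H^2(y)\le C\eta^2h^{2s}+o(1/n)$.

From such a point $y$, the path stays within $2h$ of $D$ for a time $\Delta$ with probability at least $1/2$. By \eqref{events}, the expected number of indices with $\operatorname{dist}(X_i,D)<h$ is therefore at most $Ch\bar T/\Delta\le CNh$. Now \eqref{kls} gives \eqref{tv}.

\emph{Step 4: conclusion.} In rows 1 and 3 choose $\eta$ so that $\mathrm{TV}\le0.2$ for large $n$. Under one of the two models, any estimator errs by at least half the gap between the targets with probability at least $0.4$. By \eqref{events}, this happens together with $\Omega_0$ with probability at least $0.3$.

In the other rows, the restriction of the target to $[x_j-h,x_j+h]$ depends only on $e_j$. Its two possible values have squared $L^2$ distance at least $c\eta^2h^{2s+1}$. Given an estimator, let $\hat e_j$ indicate the nearer one. Then
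\[
\text{error}^2\ge c\eta^2h^{2s+1}\,\#\{j:\hat e_j\ne e_j\}.
\]
Give $e$ the uniform distribution and put $\chi_j=e_j\hat e_j$. For $j\ne j'$, flipping $e_j$ and using \eqref{tv} shows that $|\E\chi_j\chi_{j'}|\le C\eta+o(1)$. Hence
\[
P\Big(\sum_j\chi_j\ge M/2\Big)\le4\big(M^{-1}+C\eta\big)+o(1)\le c_0/2
\]
for small $\eta$ and large $n$. With probability at least $c_0/2$, therefore, $\Omega_J$ occurs and at least $M/4$ signs are wrong, so that the error is at least $c\eta h^s$. The same holds for some fixed $e$. Since $h^s\asymp N^{-s/(2s+1)}$ for fixed $\eta$, the theorem is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TEL}]
Let $(U_i,s_n,\varrho,c_*,\xi_i^*)$ be $(U_{f,i},s_f,\Delta^{-1/2},\tZ(0),\xi_i)$ in (i) and $(U_{Z,i},s_Z,1,\sqrt2\tZ^2(0),\xi_i^a)$ in (ii). Let $\vartheta$ be the argument in the statement, and put $g_i=w_i(U_i-\vartheta)/s_n$. Theorems \ref{Tf}(ii) and \ref{TZ}(ii) give
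\[
\Sigma_n:=\sum_ig_i\Rightarrow\mathbb N-t .
\]
Take $\Lambda$ from Lemma \ref{Lclt}, put $N_h=h\Lambda/\Delta\to\infty$, and let $\sum'$ run over the indices with $|X_i|\le h$. By Lemmas \ref{Lresp} and \ref{Ldesign}(iii) and the consistency of $\hat u'$, $\hat u''$ and $\hat a_\delta$,
\[
{\sum}'\big((U_i-\vartheta)/\varrho-c_*\xi_i^*\big)^2=o_p(N_h).
\]
Lemma \ref{Ldesign} also gives
\[
{\sum}'(\xi_i^*)^4=O_p(N_h),\qquad {\sum}'K^*(X_i/h)^2(\xi_i^*)^2=\frac{R_Kh\ell}\Delta(1+o_p(1)).
\]
Since $s_n^2=\varrho^2c_*^2R_K\Delta/(h\ell)$, these relations and \eqref{weights} yield $\sum_ig_i^2=1+o_p(1)$ and $\max_i|g_i|=o_p(1)$.

We finish with the usual EL expansion \cite{Owen}. The concave function $\lambda\mapsto2\sum_i\log(1+\lambda g_i)$ equals $2\lambda\Sigma_n-\lambda^2+o_p(1)$, uniformly on bounded sets. With probability tending to one it has an interior maximum, with value $\Sigma_n^2+o_p(1)$. At the maximizer, the weights $p_i=1/(n(1+\lambda g_i))$ satisfy the constraints and the Lagrange conditions. That maximum is therefore the EL statistic, and the theorem follows.
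\end{proof}

\section{Examples}

\begin{example}[A rough generator]
Let $X$ be Brownian motion on $G=\R$, let $1<\gamma<2$, and put
\[
u(x)=x+\frac{2|x|^{2+\gamma}}{(1+\gamma)(2+\gamma)},\qquad f(x,y,z)=-|x|^\gamma-(y-u(x)).
\]
Then $\tf(x)=|x|^\gamma$ is continuously differentiable. Take a symmetric kernel $K\ge0$. The proof of Lemma \ref{Llp}, with the bias evaluated by Lemma \ref{Ldesign}(ii), shows that both estimators of $\tf(0)$ in \cite{JYZ} have error
\[
h^\gamma\Big(\int|y|^\gamma K(y)\,dy+o_p(1)\Big)+(h\ell)^{-1/2}\mathcal N_n+O_p(\delta),\qquad \mathcal N_n\Rightarrow R_K^{1/2}\mathbb N .
\]
When $\delta$ is negligible, their best rate is $\ell^{-\gamma/(2\gamma+1)}$. Theorem \ref{Tf} gives $\ell^{-\beta/(2\beta+1)}$ for any prescribed $\beta$.
\end{example}

\begin{example}[Rough forward coefficients]
Let $G=\R$, let $\sigma$ be Lipschitz with values in $[1,2]$, and put $b(x)=-x-\sigma(x)$ and $f(x,y,z)=x-3(y-x)+z$. Then $u(x)=x$ and $\tf=b$. None of $\sigma$, $b$ and $\tf$ need be better than Lipschitz, which suggests the rate $\Lambda^{-1/3}$. Theorem \ref{TL2} gives the $L^2(J)$ error $O_p(\Lambda^{-\gamma/(2\gamma+1)}+\delta)$ for any prescribed $\gamma$.
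\end{example}

\begin{example}[A finite exit time]
Let $G=(-3,3)$, $b=0$, $f(x,y,z)=-y$ and $g=1$, with $\sigma$ as in the previous example. Then $u(x)=\E^xe^{-\tau}>0$ and $\sigma u''=2u/\sigma$, so \eqref{nondeg} holds for large $L$. In general $\tZ^2$ is only Lipschitz, which suggests the rate $\Delta^{1/3}$. Let $T\asymp1/\Delta$ and let $\Lambda$ be constant. On $\Omega_J$, the estimator $\check Z_*^2$ has $L^2(J)$ error $O_p(\Delta^{s/(2s+1)})$ for any prescribed $s>1$, although it does not use the form of $b$ or $f$.
\end{example}

\end{document}
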